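# A Sharp Privacy Threshold for Multiple Chi-squared Tests in Balanced Designs by the Isotonic Cap Mechanism

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how large ε must be for a purely ε-differentially private mechanism to reproduce the decisions of $K$ chi-squared tests on $N$ records. We answer this for a balanced case-control model with a common baseline frequency and a symmetric, otherwise general, distribution of effect sizes of order at most $\sqrt{\log N}$. Adjacency is the addition or removal of a record, $K$ is polynomial in $N$, and $N^{-1/2}\log^4N\le\epsilon\le1$. Accuracy is required however the records realize the tables.

There is an explicit critical budget $\epsilon^*$. Above it, a new polynomial-time mechanism gets all but $O(\log N)$ decisions right. Below it, every mechanism gets $\Omega(\epsilon^*\sqrt N/\log^{3/2}N)$ decisions wrong. For log-concave effect sizes, $\epsilon^*=F\log2$, where $F$ is the number of tables per record of distance from the rejection boundary. For sparse effects we also determine the optimal power under family-wise error rate (FWER) control, on both sides of the threshold.

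## 1. Introduction

A genome-wide association study runs one χ² test for each of many attributes and publishes the significant ones. A single participant influences every test. Differential privacy (DP) (Dwork et al., 2006) protects that participant, but the published list may then differ from the non-private one.

Kakizaki et al. (2017) made two observations about this problem. The acceptance region of the χ² test is an ellipse, so one should perturb a table's position relative to the ellipse instead of the statistic. Also, the FWER can be controlled with a budget that grows with the number of rejections, whatever the number of tests. It remains to determine what budget is actually necessary. We show that it is fixed by how the tables are distributed around the ellipse. We have three results.

First, we identify a critical budget $\epsilon^*$ in a balanced case-control model with symmetric effects (Section 4.1), under add/remove adjacency. As ε crosses $\epsilon^*$, the number of unavoidable wrong decisions drops from at least order $\epsilon^*\sqrt N/\log^{3/2}N$ to $O(\log N)$ (Theorem 1). The lower bound holds for every mechanism that must work however the records realize the tables. For log-concave effects, $e^{\epsilon^*}=2^F$: each borderline test costs one bit of budget, and clear rejections cost nothing.

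Second, we construct the *isotonic cap mechanism*, which attains $\epsilon^*$ in polynomial time without knowing the effect sizes. It runs an exponential mechanism on the few tables nearest the ellipse, and it caps the probability of each output by a code length obtained from isotonic regression. Its privacy, and a deterministic sufficient condition for its accuracy, hold for arbitrary data and designs (Theorems 2 and 3).

Third, a shifted version controls the FWER whenever the non-private procedure does, up to a negligible additive term (Theorem 4). Suppose the model has about $s=K^\omega$ associations, all of one standardized size $\lambda_0$ that exceeds the Bonferroni cutoff by a constant factor. Then the largest fraction that can be found without a false rejection is asymptotically
$$\min\Big\{1,\ \frac{\epsilon\sigma}{s\big(\lambda_0-\sqrt{\lambda_0^2-2\log(K/s)}\big)}\Big\},$$
where σ is the standard deviation of the difference between case and control counts (Theorem 5).

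All results concern pure DP in the non-interactive setting. Logarithms are natural.

## 2. Preliminaries

### 2.1. Differential Privacy

A record consists of a label, case or control, and $K$ binary attributes. Two data sets are *adjacent* if one is the other with one record added.

**Definition 1** (Dwork et al., 2006). *A mechanism $\mathcal M$ is ε-DP if $\Pr[\mathcal M(D)\in\mathcal A]\le e^\epsilon\Pr[\mathcal M(D')\in\mathcal A]$ for all adjacent $D,D'$ and all sets $\mathcal A$ of outputs.*

For data sets $k$ steps apart, the factor becomes $e^{k\epsilon}$. The planned numbers $N_1$ of cases and $N_0$ of controls are public, and $N=N_0+N_1$. Privacy is required for data sets of every size. Accuracy is measured at the planned sizes.

### 2.2. χ²-Test of Independence

Let $a_j$ cases and $b_j$ controls have attribute $j$. Given a critical value $\tau>0$, test $j$ accepts exactly when $(a_j,b_j)$ lies in the ellipse (Kakizaki et al., 2017)
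$$\mathcal E=\{(a,b)\in\mathbb R^2: N(aN_0-bN_1)^2\le\tau N_0N_1(a+b)(N-a-b)\}.$$
Let $R(D)\subseteq[K]$ be the set of rejected hypotheses. A mechanism outputs $\hat S\subseteq[K]$ and makes $|\hat S\triangle R(D)|$ wrong decisions.

We locate a table by its signed $\ell_1$ distance
$$t(x)=\operatorname{dist}_1(x,\mathcal E)-\operatorname{dist}_1(x,\mathcal E^c).$$
The function $t$ is 1-Lipschitz in $\ell_1$, and it is positive exactly at rejected tables. Its absolute value is a continuous version of the fragility index of Walsh et al. (2014).

## 3. Differentially Private Multiple χ²-Test

### 3.1. Budget Splitting Methods

The sparse vector technique (Dwork & Roth, 2014) and peeling (Bhaskar et al., 2010) divide ε among the $s$ permitted rejections. The procedures of Kakizaki et al. (2017) are of this kind. Dwork et al. (2015) and Kuang et al. (2026) use peeling for the false discovery rate under relaxed notions of privacy.

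Under pure DP, splitting adds noise of order $s/\epsilon$ records to each statistic. When $s$ is of order $\epsilon\sqrt N$, this is as large as the sampling error. Under approximate DP, Cohen & Lyu (2023) show how to charge only for queries whose answers are uncertain.

### 3.2. Joint Selection Methods

Johnson & Shmatikov (2013) score an output by the number of records that must change to make it correct. Asi & Duchi (2020) prove near-optimality results for the exponential mechanism (McSherry & Talwar, 2007) with such scores. Gillenwater et al. (2022) and Shekelyan & Loukides (2022) sample an entire top-$k$ list in one step. The weight $P_0$ in Section 5 comes from this line of work.

### 3.3. Lower Bounds

Lower bounds for private selection and support recovery determine rates (Bafna & Ullman, 2017; Steinke & Ullman, 2017; Gu & Cai, 2026). Ours is a packing argument in the sense of Hardt & Talwar (2010), with the packing optimized until it meets the upper bound. We know of no earlier work that locates the exact budget at which the decisions become reproducible.

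## 4. Critical Budget of DP Multiple χ² Test

### 4.1. Model

Fix $p\in(0,1)$ and $A\ge1$. Let $N_0=N_1=n$ and $\sigma=\sqrt{Np(1-p)}$. The other parameters may depend on $N$, subject to
$$K\le N^A,\qquad 1\le\tau\le A\log N,\qquad N^{-1/2}\log^4N\le\epsilon\le1 .$$
Let $G$ be any symmetric distribution on $[-A\sqrt{\log N},A\sqrt{\log N}]$. Independently for each $j$, draw $\lambda_j\sim G$, and then draw independent counts
$$a_j\sim\mathrm{Bin}(n,p+\lambda_j\sigma/N),\qquad b_j\sim\mathrm{Bin}(n,p-\lambda_j\sigma/N).$$

A *realization* is any random data set with $n$ cases, $n$ controls and these tables. We assume nothing about how attributes are combined within records. For a mechanism that reads only the tables, all realizations are equivalent. Limits are taken as $N\to\infty$, and implicit constants depend only on the quantities declared fixed.

Let $X=|\lambda+Z|-\sqrt\tau$, where $\lambda\sim G$ and $Z\sim N(0,1)$ are independent. Let $f$ be the density of $X$. For $r>0$ define
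$$h(r)=\inf_q\ \mathbb E\Big[\mathbf 1_{X>0}\log\frac1{q(X-r)}+\mathbf 1_{X\le0}\log\frac1{1-q(X+r)}\Big],$$
where $q:\mathbb R\to[0,1]$ ranges over nondecreasing functions. This is the cost of encoding a decision after its statistic has been pushed a distance $r$ in the direction of the opposite decision.

**Definition 2.** *The critical budget and the fragility of the model are*
$$\epsilon^*=\frac K{2\sigma}\sup_{r>0}\frac{h(r)}r,\qquad F=\frac{2Kf(0)}\sigma .$$

**Lemma 1.** *(i) There are independent standard normal variables $Z_j,Z_j'$, independent of the $\lambda_j$, with the following property. Put $z_j=\lambda_j+Z_j$ and $X_j=|z_j|-\sqrt\tau$. With probability $1-o(1)$, for all $j$, we have $|z_j|+|Z_j'|=O(\sqrt{\log N})$ and*
$$a_j=np+\tfrac\sigma2(Z_j'+z_j)+O(\log N),\qquad b_j=np+\tfrac\sigma2(Z_j'-z_j)+O(\log N),$$
$$t(a_j,b_j)=\sigma X_j+O(\log N).$$

*(ii) For $|x|\le1$ and $r\le1/2$,*
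$$f(x)=f(0)e^{O(|x|\sqrt{\log N})},\qquad h(r)=4rf(0)(\log2)\,e^{O(r\sqrt{\log N})}.$$
*In particular, $\epsilon^*\ge F\log2$.*

See Appendix A for the proof. By the lemma, about $Fw$ tables are expected within $w$ records of the boundary when $\log N\ll w\ll\sqrt{N/\log N}$.

### 4.2. Sharp Threshold

**Theorem 1.** *Fix $\gamma\in(0,1)$ and consider the model of Section 4.1.*

*(a) Suppose $\epsilon^*\le(1-\gamma)\epsilon$. Run Algorithm 1 with $\theta=\gamma/10$ and $\Lambda=C\log N$, for a large enough constant $C$. It is ε-DP, and in every realization, with probability $1-o(1)$,*
$$|\hat S\triangle R(D)|=O(\log N).$$

*(b) Suppose $\epsilon\le(1-\gamma)\epsilon^*$. There are a constant $c>0$ and a realization in which every ε-DP mechanism satisfies, with probability $1-o(1)$,*
$$|\hat S\triangle R(D)|\ge c\,\epsilon^*\sqrt N/\log^{3/2}N .$$
*If $G$ and τ are also fixed, the right side can be replaced by $cK$.*

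Part (a) is proved in Appendix G and part (b) in Appendix C. For fixed $G$ and τ, an arbitrarily small relative change in ε moves the error from a constant fraction of all tests to $O(\log N)$ tests.

**Corollary 1.** *If $G$ is also log-concave, then $\epsilon^*=F\log2$.*

Appendix D gives the computation. Examples are uniform effects, truncated normal or Laplace effects, and the global null.

**Remark 1.** Kakizaki et al. (2017) call data sets adjacent when one record is *replaced*. Under that convention, Theorem 1 holds with threshold $2\epsilon^*$ for mechanisms that read only the tables (Appendix C). For mechanisms that read the records, we obtain only that $\epsilon^*$ is necessary and $2\epsilon^*$ is sufficient. Under either convention, our lower bound does not cover a mechanism that reads the records and is promised that attributes within a record are independent.

### 4.3. Lower Bound Analysis

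Two lemmas give part (b). The first hides the decisions by a bounded displacement. The second realizes this displacement by adding records.

**Lemma 2.** *For $0<r<r'$ there is a randomized function $Y$ of $X$ with $|Y-X|\le r'$ such that the conditional entropy of $\mathbf 1_{X>0}$ given $Y$ is at least $h(r)$.*

**Lemma 3.** *Obtain $Y_j$ from $X_j$ by one randomized function, applied independently for each $j$, with $|Y_j-X_j|\le r$. There is a realization $D$ with the following property. For every ε-DP mechanism $\mathcal M$ and every family $\mathcal A$ of subsets of $[K]$ determined by $(|\lambda_j|,X_j,Y_j)_{j\le K}$,*
$$\Pr[\mathcal M(D)\in\mathcal A]\le e^{2\epsilon\sigma r+O(\log N)}\ \mathbb E\max_S\Pr[S\in\mathcal A\mid Y_1,\dots,Y_K]+o(1).$$

Both are proved in Appendix B.

## 5. Isotonic Cap Mechanism

This section does not use the model of Section 4.1.

### 5.1. Geometrical Score

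If $D$ has $N_1(D)$ cases and $N_0(D)$ controls, put
$$y_j=2\,t\Big(a_j+\frac{N_1-N_1(D)}2,\ b_j+\frac{N_0-N_0(D)}2\Big).$$
Adding a record moves the argument by $1/2$ in $\ell_1$. Adjacent data sets therefore have $\|y-y'\|_\infty\le1$. This centering of counts is a known device (Shekelyan & Loukides, 2022; Lebeda, 2025).

Write $R(y)=\{j:y_j>0\}$, which equals $R(D)$ at the planned sizes. Rank the indices so that $|y|_{(1)}\le|y|_{(2)}\le\cdots$, and set $|y|_{(i)}=\infty$ for $i>K$. Let $n_y(w)=\#\{j:|y_j|\le w\}$.

For $S\subseteq[K]$, the depth of the worst error is
$$d(y,S)=\max\{0,\ \max_{j\in S}(-y_j),\ \max_{j\notin S}y_j\}.$$
The empirical counterpart of $Kh$ is
$$H(y,S,u)=\inf_q\Big[\sum_{j\in S}\log\frac1{q(y_j-u)}+\sum_{j\notin S}\log\frac1{1-q(y_j+u)}\Big],$$
again over nondecreasing $q$. It is the loss of an isotonic regression, so it can be computed by pooling adjacent violators (Ayer et al., 1955).

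### 5.2. Construction

The parameters are $0<\epsilon\le1$, $0<\theta\le1/10$ and $\Lambda\ge\log(8K/(\theta\epsilon))$. Set
$$\beta=e^{-\Lambda},\quad \epsilon_1=(1-2\theta)\epsilon,\quad U=\Big\lceil\frac{11\Lambda^2}{\theta\epsilon}\Big\rceil,\quad W=\frac{2U}\theta,\quad m=\Big\lfloor\frac{2(1-3\theta)\epsilon W+\Lambda}{\log4}\Big\rfloor .$$

An exponential mechanism over all $2^K$ sets can be overwhelmed by distant tables. We therefore normalize only over the family $\mathcal N(y)$ of sets that agree with $R(y)$ outside the first $m$ ranks:
$$P_0(S|y)=\frac{e^{-\epsilon_1d(y,S)/2}}{\nu(y)},\qquad \nu(y)=1+\sum_{i=1}^m2^{i-1}e^{-\epsilon_1|y|_{(i)}/2}.$$
The weight $P_0$ is defined for all $S$, and it sums to one over $\mathcal N(y)$.

To suppress the remaining sets, define
$$\Gamma(y,S)=\max_{u=0,1,2,\dots}\{H(y,S,u)-\epsilon_1u\},\qquad \rho(y,S)=\max\{d(y,S),\,2W-|y|_{(m+1)}\},$$
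$$V(S|y)=\exp\{8\Lambda^2/\theta-\Gamma(y,S)-\theta\epsilon\rho(y,S)\},\qquad Q=(P_0^{-\theta}+V^{-\theta})^{-1/\theta}.$$
Thus $Q$ is a soft minimum of $P_0$ and the cap $V$. The mechanism outputs $S$ with probability $(1-\beta)Q(S|y)$. With the remaining probability it outputs ⊥, which means that nothing is rejected. The cap is never normalized, so it avoids the exponential mechanism's factor of two.

For $i\ge1$, *shell $i$* is the family of sets with $iW\le\rho(y,S)<(i+1)W$. Define a distribution $\Pi_i$ on sets as follows. Split $[-2iW,2iW]$ into $\lceil4/\theta\rceil$ equal intervals. Among the indices whose scores lie in each interval, choose a uniform cardinality and then a uniform subset of that cardinality. On all other indices, follow $R(y)$.

**Lemma 4.** *For every $y$, each $S\notin\mathcal N(y)$ lies in a shell. Each $S$ in shell $i$ satisfies $Q(S|y)\le\beta^22^{-i}\Pi_i(S)$.*

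The lemma is proved in Appendix E. It shows that the following sampler is well defined.

> **Algorithm 1** Isotonic Cap Mechanism
>
> **Require:** scores $y$ and parameters $\epsilon,\theta,\Lambda$
>
> 1. With probability $1-\beta$, draw $S\in\mathcal N(y)$ from $P_0$, and accept it with probability $Q(S|y)/P_0(S|y)$.
> 2. With the remaining probability β, draw $i\ge1$ with probability $2^{-i}$ and draw $S\sim\Pi_i$. If $S$ lies in shell $i$ and outside $\mathcal N(y)$, accept it with probability $(1-\beta)Q(S|y)/(\beta2^{-i}\Pi_i(S))$.
> 3. Return $S$ if it was accepted, and ⊥ otherwise.

### 5.3. Privacy Analysis of Isotonic Cap Mechanism

**Theorem 2.** *Algorithm 1 is ε-DP for any scores that change by at most 1 in each coordinate between adjacent data sets. Given the scores, and for fixed θ, it uses $O(\epsilon^{-1}K^2\log 2K)$ operations on real numbers.*

The proof is in Appendix E. The delicate output is ⊥, whose probability is small. The soft minimum keeps that probability from changing too quickly.

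### 5.4. Utility Analysis of Isotonic Cap Mechanism

**Theorem 3.** *For every $y$, Algorithm 1 returns a set with $d(y,S)\ge W$ with probability at most $\beta^2$. Suppose further that*
$$n_y(w)\log4\le(1-3\theta)\epsilon w+\Lambda\qquad(0\le w\le2W),\tag{1}$$
$$H(y,R(y),u)\le\epsilon_1u+\Lambda^2\qquad(u=0,1,2,\dots).\tag{2}$$
*Then, with probability at least $1-3\beta$, it returns a set with $|S\triangle R(y)|\le6\Lambda/\theta$.*

See Appendix F for the proof. Condition (1) is the empirical form of $\epsilon>F\log2$, and condition (2) is the empirical form of $\epsilon>\epsilon^*$.

## 6. FWER Control and Power

### 6.1. Conservative Mechanism

The *conservative mechanism* runs Algorithm 1 on the scores $y_j-W$.

**Theorem 4.** *On every data set of the planned sizes, the conservative mechanism rejects only members of $R(D)$ with probability at least $1-\beta^2$. Its FWER therefore exceeds that of the non-private procedure by at most $\beta^2$, under any dependence between the tests. Under the assumptions of Theorem 1(a), it misses $O(\log^2N)$ members of $R(D)$ with probability $1-o(1)$.*

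The proof is in Appendix G.

### 6.2. Optimal Power under Sparse Alternatives

Fix $\alpha,\omega\in(0,1)$, $\varrho>1$ and $x>0$. Let $K\ge N^{1/A}$, $s=K^\omega$ and $\lambda_0=\sqrt{2\varrho\log K}$. Let $G$ put mass $s/(2K)$ on each of $\pm\lambda_0$ and the rest on 0. Use the Bonferroni value τ given by $\Pr[Z^2>\tau]=\alpha/K$. Put
$$v=\lambda_0-\sqrt{\lambda_0^2-2\log(K/s)},\qquad \epsilon=x\,sv/\sigma .$$

**Theorem 5.** *Assume these parameters lie in the ranges of Section 4.1, and fix $\gamma\in(0,1)$.*

*(a) There is an ε-DP mechanism, which may depend on $x$, with the following guarantee in every realization. Its FWER is at most $\alpha+o(1)$, and it finds at least $(\min\{1,x\}-\gamma)s$ true associations with probability $1-o(1)$.*

*(b) There is a realization in which every ε-DP mechanism has probability $o(1)$ of making at least $(x+\gamma)s$ rejections, none of them false.*

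Appendix H gives the proof. For general $G$, we do not determine the optimal power below $\epsilon^*$.

## Appendix A. Proof of Lemma 1

**(i)** We use the quantile inequality of Komlós et al. (1975); see also Mason & Zhou (2012). Let $T$ be a standardized $\mathrm{Bin}(n,p')$ variable, with $p'$ in a fixed compact subset of $(0,1)$. Then $T$ can be written as a function of a standard normal $\zeta$ so that $|T-\zeta|\le C(1+T^2)/\sqrt n$ whenever $|T|\le c\sqrt n$.

Conditionally on $\lambda_j$, apply this to $a_j$ with $\zeta=(Z_j'+Z_j)/\sqrt2$, and to $b_j$ with $\zeta=(Z_j'-Z_j)/\sqrt2$. By Hoeffding's inequality and $K\le N^A$, all $2K$ standardized counts are $O(\sqrt{\log N})$ with probability $1-o(1)$. Each count has standard deviation $\sigma/\sqrt2+O(\sqrt{\log N})$. This gives the expansions of $a_j$ and $b_j$.

In the coordinates $M=a+b$ and $\Delta=a-b$, the $\ell_1$ norm becomes the maximum norm, and $\mathcal E=\{\Delta^2\le\tau M(N-M)/N\}$. In any range $|M-Np|=O(\sqrt{N\log N})$, the boundary is $|\Delta|=\sigma\sqrt\tau+O(\log N)$.

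Table $j$ reaches the boundary by a change of $O(\sqrt{N\log N})$ in Δ alone, so its nearest boundary point lies in such a range. Hence
$$t(a_j,b_j)=|a_j-b_j|-\sigma\sqrt\tau+O(\log N)=\sigma X_j+O(\log N).$$

**(ii)** Let φ be the standard normal density. For $x\ge-\sqrt\tau$ we have $f(x)=2\,\mathbb E\varphi(x+\sqrt\tau-\lambda)$. So $|f'/f|=O(\sqrt{\log N})$ on $[-1,1]$, which is the first estimate.

In the definition of $h$ it is optimal to take $q=0$ below $-r$ and $q=1$ above $r$. Therefore
$$h(r)=\inf_q\int_{-r}^r\Big[f(x+r)\log\frac1{q(x)}+f(x-r)\log\frac1{1-q(x)}\Big]dx.\tag{3}$$
Since $q(1-q)\le1/4$, with equality at $q=1/2$, the second estimate follows. Letting $r\to0$ gives $\epsilon^*\ge F\log2$. ∎

## Appendix B. Proofs of Lemmas 2 and 3

**Lemma 2.** Let $\mathcal G$ be a finite grid in $[-r',r']$ that contains both endpoints and has mesh $\delta\le2(r'-r)$. If $|X|>2r'$, put $Y=X$, so that $Y$ determines the sign of $X$. Otherwise, draw $Y$ from the grid points within $r'$ of $X$, by a rule that depends only on the sign of $X$ and on that set of points. These rules form a compact convex polytope.

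For $q\in(0,1)^{\mathcal G}$, consider the expected loss
$$\mathbb E\Big[\mathbf 1_{0<X\le2r'}\log\frac1{q(Y)}+\mathbf 1_{-2r'\le X\le0}\log\frac1{1-q(Y)}\Big].$$
Its infimum over $q$ is the conditional entropy. The loss is continuous, linear in the rule, and convex in $q$. By the minimax theorem (Sion, 1958), the maximum over rules and the infimum over $q$ can be exchanged. So it suffices to find, for each $q$, a rule with loss at least $h(r)$.

Put $\tilde q(x)=\min\{q(g):g\in\mathcal G,\ g\ge x\}$ on $[-r',r']$. Extend it by 0 on the left and by 1 on the right. Then $\tilde q$ is nondecreasing.

- If $0<X\le2r'$, choose the allowed point with the least $q$. Then $q(Y)=\tilde q(X-r')$.
- If $-2r'\le X\le0$, choose the largest allowed point. Then $q(Y)\ge\tilde q(X+r'-\delta)$.

After translating $\tilde q$, the loss is at least $h(r'-\delta/2)$. This is at least $h(r)$ because $h$ is nondecreasing. ∎

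**Lemma 3.** On the event of Lemma 1(i), all $|z_j|$ are at most some $z_{\max}=O(\sqrt{\log N})$. Let $\tilde z_j$ be $\operatorname{sign}(z_j)(\sqrt\tau+Y_j)$, clipped to $[-z_{\max},z_{\max}]$. On that event, $|\tilde z_j-z_j|\le\bar r:=\min\{r,2z_{\max}\}$.

Take $\ell=\lceil\sigma\bar r+C\log N\rceil$ with $C$ large, and put
$$a_j^0=\Big\lfloor np+\frac\sigma2(Z_j'+\tilde z_j)-\frac\ell2\Big\rfloor,\qquad b_j^0=\Big\lfloor np+\frac\sigma2(Z_j'-\tilde z_j)-\frac\ell2\Big\rfloor .$$
On the event, these counts lie in $[0,n-\ell]$, and both $a_j-a_j^0$ and $b_j-b_j^0$ lie in $[0,\ell]$.

Let $D_0$ be a data set with $n-\ell$ cases, $n-\ell$ controls and these counts, chosen by a fixed rule. Take it to be empty if the counts are invalid. On the event, add $\ell$ cases and $\ell$ controls that supply the missing counts, and call the result $D$. Off the event, let $D$ be any data set with the right tables. Privacy over $2\ell$ steps gives
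$$\Pr[\mathcal M(D)\in\mathcal A]\le e^{2\epsilon\ell}\Pr[\mathcal M(D_0)\in\mathcal A]+o(1).$$

The data set $D_0$ is a function of $(Y_j,Z_j',\operatorname{sign}z_j)_j$. Because $G$ is symmetric, $(Z_j',\operatorname{sign}z_j)_j$ is independent of $(|\lambda_j|,X_j,Y_j)_j$. So $\mathcal M(D_0)$ and $\mathcal A$ are conditionally independent given $(Y_j)_j$, and the lemma follows. ∎

## Appendix C. Proofs of Theorem 1(b) and Remark 1

Let $r_0=c_1/\sqrt{\log N}$. By Lemma 1(ii), $h(r)/r$ varies by a factor $e^{O(c_1)}$ on $(0,r_0]$. For a small constant $c_1$ we can therefore choose $r\ge r_0$ with
$$Kh(r)\ge(1-\gamma/4)\,2\sigma\epsilon^*r .$$
Apply Lemma 2 with $r'=(1+\gamma/4)r$ to each $X_j$.

Put $R^\circ=\{j:X_j>0\}$. Let $I=\sum_jI_j$ be minus the logarithm of the conditional probability of the observed $R^\circ$ given $(Y_j)_j$. The $I_j$ are independent, and $\bar H:=\mathbb EI\ge Kh(r)$. Hence
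$$2\epsilon\sigma r'\le(1-\gamma/2)\bar H,\qquad \bar H=\Omega\big(\epsilon^*\sqrt{N/\log N}\big)=\Omega(\log^{7/2}N).$$

We have $\Pr[I_j>w]\le2e^{-w}$ for all $w$. Splitting $\mathbb EI_j^2$ at $2A\log N$ gives $\operatorname{Var}I=O(\bar H\log N)$. By Chebyshev's inequality, $I\ge(1-\gamma/8)\bar H$ with probability $1-o(1)$.

When this inequality holds, let $\mathcal A=\{S:|S\triangle R^\circ|\le2k\}$. Otherwise let $\mathcal A$ be empty. Here $k\le K/2$ is any number with
$$2k\log(eK/2k)\le\gamma\bar H/8 .\tag{4}$$
At most $e^{\gamma\bar H/8}$ sets lie within $2k$ of a given $S$. So $\Pr[S\in\mathcal A\mid(Y_j)_j]\le e^{-(1-\gamma/4)\bar H}$. Lemma 3 yields
$$\Pr[|\hat S\triangle R^\circ|\le2k]\le e^{-\gamma\bar H/4+O(\log N)}+o(1)=o(1).$$

Condition (4) allows $k=c\epsilon^*\sqrt N/\log^{3/2}N$. If $G$ and τ are fixed, then $r$ can be fixed as well. In that case $\bar H=\Omega(K)$, and (4) allows $k=cK$.

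Finally, on the event of Lemma 1(i), $R(D)$ and $R^\circ$ differ only where $\sigma|X_j|=O(\log N)$. The expected number of such indices is $O(F\log N)=O(\epsilon^*\log N)=o(k)$. Thus $|\hat S\triangle R(D)|\ge k$ with probability $1-o(1)$. ∎

**Remark 1.** A replacement is one removal followed by one addition. Running Algorithm 1 with half the budget therefore gives the upper bound. The constant factor in the range of ε does not affect the proofs.

For a mechanism that reads only tables, replace $D_0$ in Lemma 3 by the full-size tables $(a_j^0+\lfloor\ell/2\rfloor,\ b_j^0+\lfloor\ell/2\rfloor)$. Any two vectors of case counts that differ by at most one in each coordinate arise from data sets that differ in one record, and the same holds for controls. So $\ell+2$ replacement steps suffice in place of $2\ell$, which doubles the threshold.

For an arbitrary mechanism, pad $D_0$ with $2\ell$ dummy records and replace them. This leaves Lemma 3 unchanged. ∎

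## Appendix D. Proof of Corollary 1

The density of $\lambda+Z$ is symmetric and log-concave, since convolution preserves log-concavity. Hence $f(x)\le f(0)e^{-bx}$ for all $x$, where $b=-f'(0)/f(0)\ge0$. We show that $h(r)\le4rf(0)\log2$, which suffices by Lemma 1(ii).

If $b=0$, take $q=1/2$ in (3). If $b>0$, put $w=2rb$ and take the constant $q=1/(1+e^w)$. This gives $h(r)\le f(0)\psi(w)/b$, where
$$\psi(w)=(1-e^{-w})\log(1+e^w)+(e^w-1)\log(1+e^{-w}).$$
We have $\psi(0)=0$ and
$$\psi'(w)=e^{-w}\log(1+e^w)+e^w\log(1+e^{-w})=\int_0^1\Big(1+\frac{1-\xi^2}{1+2\xi\cosh w+\xi^2}\Big)d\xi .$$
The integrand is largest at $w=0$, so $\psi'\le\psi'(0)=\log4$. Thus $\psi(w)\le w\log4$, as required. ∎

## Appendix E. Proofs of Lemma 4 and Theorem 2

The constraint on Λ gives $\Lambda>2$, $\log4K\le\Lambda$ and $\beta\le\theta\epsilon/8$.

**Lemma 4.** If $S\notin\mathcal N(y)$, then $d(y,S)\ge|y|_{(m+1)}$. Hence $\rho(y,S)\ge W$, and $S$ lies in a shell.

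Let $S$ lie in shell $i$. Then $d(y,S)<2iW$, so $S$ agrees with $R(y)$ on all scores outside $[-2iW,2iW]$. Each interval used by $\Pi_i$ has half-length at most $iU$.

Consider one interval. Say it has center $x_0$ and contains $n'$ scores, of which $k'$ belong to $S$. For these scores and any nondecreasing $q$, we have $q(y_j-iU)\le q(x_0)\le q(y_j+iU)$. Their contribution to the likelihood is therefore at most
$$q(x_0)^{k'}(1-q(x_0))^{n'-k'}\le\binom{n'}{k'}^{-1}.$$
Multiplying over the intervals gives $e^{-H(y,S,iU)}\le(K+1)^{\lceil4/\theta\rceil}\Pi_i(S)$.

Now use $\Gamma\ge H(y,S,iU)-\epsilon iU$ and $\theta\epsilon\rho\ge2\epsilon iU$:
$$Q\le V\le\exp\{8\Lambda^2/\theta+5\Lambda/\theta-\epsilon iU\}\,\Pi_i(S)\le\beta^22^{-i}\Pi_i(S).$$
The last step uses $\epsilon U\ge11\Lambda^2/\theta$. ∎

**Theorem 2.** By Lemma 4, the acceptance probabilities are at most one, and each $S$ is returned with probability exactly $(1-\beta)Q(S|y)$.

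*Running time.* Since $0\le H\le K\log2$, only $u\le K/\epsilon$ matter in Γ. Each value of $u$ costs one isotonic regression, and the algorithm evaluates $Q$ once. To sample $P_0$, choose the highest changed rank using the terms of ν, and then flip each lower rank with probability $1/2$.

*Privacy of the sets.* Let $\|y-y'\|_\infty\le1$. Both $d$ and each finite $|y|_{(i)}$ change by at most 1. So $\log P_0$ changes by at most $\epsilon_1$.

Monotonicity of $q$ gives $H(y',S,u)\le H(y,S,u+1)$. So Γ changes by at most $\epsilon_1$, and $\log V$ changes by at most ε. Hence $\log Q$ changes by at most ε.

*Privacy of ⊥.* Write $P_0-Q=P_0\cdot g(\log(P_0/V))$, where $g(x)=1-(1+e^{\theta x})^{-1/\theta}$. With $\xi=e^{\theta x}$, Bernoulli's inequality gives
$$0\le(\log g)'(x)=\frac{\xi}{(1+\xi)\big((1+\xi)^{1/\theta}-1\big)}\le\theta .$$
So $\log(P_0-Q)$ changes by at most $\epsilon_1+2\theta\epsilon=\epsilon$.

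Put $T(y)=\sum_SQ(S|y)$. The families $\mathcal N(y)$ and $\mathcal N(y')$ have the same size, and $\mathcal N(y')$ carries the largest values of $P_0(\cdot|y')$. Hence $\sum_{S\in\mathcal N(y)}P_0(S|y')\le1$. Also, Lemma 4 gives $\sum_{S\notin\mathcal N(y)}Q(S|y')\le e^\epsilon\beta^2$. Therefore
$$1-T(y)\le\sum_{S\in\mathcal N(y)}(P_0-Q)(S|y)\le e^\epsilon\sum_{S\in\mathcal N(y)}(P_0-Q)(S|y')\le e^\epsilon\big(1-T(y')+e^\epsilon\beta^2\big).$$

Since $\Pr[\bot|y]=\beta+(1-\beta)(1-T(y))$ and $e^2\beta\le\epsilon$, we obtain
$$\Pr[\bot|y]\le e^\epsilon\Pr[\bot|y']-(e^\epsilon-1)\beta+e^{2\epsilon}\beta^2\le e^\epsilon\Pr[\bot|y'].$$
∎

## Appendix F. Proof of Theorem 3

Every set with $d\ge W$ lies in a shell, so the first claim follows from Lemma 4.

We *clip* a function $q$ by replacing it with $\frac1{4K}+(1-\frac1{2K})q$. This raises each logarithmic loss by at most $1/K$, and it bounds each loss by $\log4K\le\Lambda$. Consequently
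$$H(y,S,u)\le H(y,S',u)+1+\Lambda|S\triangle S'|.\tag{5}$$

Assume (1) and (2). By (1), $n_y(2W)\le m$, so $\rho=d$. For $i\le m$ we also have
$$(1-3\theta)\epsilon|y|_{(i)}\ge i\log4-\Lambda .$$
This follows from (1) if $|y|_{(i)}\le2W$, and from the definition of $m$ otherwise. Since $\epsilon_1\ge(1+\theta)(1-3\theta)\epsilon$, we get $2^ie^{-\epsilon_1|y|_{(i)}/2}\le e^\Lambda2^{-\theta i}$.

Let $m_0=\lceil5\Lambda/\theta\rceil\le6\Lambda/\theta$. The sets in $\mathcal N(y)$ that change a rank above $m_0$ have total $P_0$-mass at most
$$e^\Lambda\,2^{-5\Lambda}/(\theta\log2)\le\beta .$$

For every other $S\in\mathcal N(y)$, (2) and (5) give $\Gamma(y,S)\le\Lambda^2+1+m_0\Lambda\le7\Lambda^2/\theta$. Because $\nu\ge1$ and $\theta\epsilon\le\epsilon_1/2$, it follows that $P_0/V\le e^{-\Lambda^2/\theta}$. Hence
$$1-Q/P_0\le(P_0/V)^\theta/\theta\le\beta .$$
These sets are therefore returned with total probability at least $(1-\beta)^3\ge1-3\beta$. ∎

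## Appendix G. Proofs of Theorem 1(a) and Theorem 4

Privacy is Theorem 2. If $d(y-W,S)<W$, then $y_j>0$ for all $j\in S$. Together with the first claim of Theorem 3, this proves the first two assertions of Theorem 4.

For accuracy, we verify (1) and (2) for $\hat y=y-w_0$, where $w_0\in\{0,W\}$. We use the Chernoff bound
$$\Pr[T\ge(1+\theta)\mathbb ET+w]\le e^{-\theta w/b}\tag{6}$$
for a sum $T$ of independent variables with values in $[0,b]$.

On the event of Lemma 1(i), $|y_j-2\sigma X_j|\le\kappa$ for all $j$, where $\kappa=O(\log N)$ does not depend on Λ. Put $u_0=\sigma/\log^{3/4}N$. Then $W=o(u_0)$ and $\epsilon u_0=\Omega(\log^{13/4}N)$. Recall that $F\log2\le\epsilon^*\le(1-10\theta)\epsilon$.

*Small distances.* For $w\le2u_0+1$,
$$n_{\hat y}(w)\le T_w:=\#\{j:|2\sigma X_j-w_0|\le w+\kappa\}.$$
By Lemma 1(ii), $\mathbb ET_w=(1+o(1))F(w+\kappa)/2$. Apply (6) with deviation $\Lambda/4$ at every integer $w$ in this range. If $\Lambda=C\log N$ with $C$ large, then with probability $1-o(1)$,
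$$T_w\log4\le(1-3\theta)\epsilon w+\Lambda\qquad\text{for all real }w\in[0,2u_0].\tag{7}$$
This gives (1).

Now take $q$ equal to 0, $1/2$ and 1 below, on and above $[-u,u]$, respectively. This shows that $H(\hat y,R(\hat y),u)\le n_{\hat y}(2u)\log2$. So (7) also gives (2) for $u\le u_0$.

*Large distances.* Condition (2) is automatic for $u>K/\epsilon$. Let $u_0<u\le K/\epsilon$, and put $r=(u+\kappa)/(2\sigma)$. Choose $q$ within $1/K$ of the infimum defining $h(r)$, and clip it.

Let $T$ be the sum of the resulting losses at $X_1,\dots,X_K$. Its terms lie in $[0,\Lambda]$, and
$$\mathbb ET\le Kh(r)+2\le\epsilon^*(u+\kappa)+2 .$$
By (6) with deviation $\theta\epsilon u$, we have $T\le(1-7\theta)\epsilon u$ except with probability $\exp(-\Omega(\log^{9/4}N))$. A union bound covers all such $u$.

Let $R^\circ=\{j:X_j>0\}$. Using the function $x\mapsto q((x+w_0)/2\sigma)$ shows that $H(\hat y,R^\circ,u)\le T$. By (7),
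$$|R^\circ\triangle R(\hat y)|\le T_{w_0}=O(\log^2N).$$
So (5) gives
$$H(\hat y,R(\hat y),u)\le(1-7\theta)\epsilon u+O(\log^3N)\le\epsilon_1u .$$
This proves (2).

Theorem 3 now gives $|\hat S\triangle R(\hat y)|=O(\log N)$ with probability $1-o(1)$. For $w_0=0$ this is Theorem 1(a). For $w_0=W$, note that $|R(y)\setminus R(\hat y)|\le n_{\hat y}(W)=O(\log^2N)$, which completes the proof of Theorem 4. ∎

## Appendix H. Proof of Theorem 5

Put $L=\log(K/s)$. Then $L=\lambda_0v-v^2/2$ and $\tau\sim2\log K$. Each of $v$, $\lambda_0-v$ and $g_0:=(\lambda_0-\sqrt\tau)/2$ is of order $\sqrt{\log K}$. Call $j$ a *signal* if $\lambda_j\ne0$, and a *null* otherwise.

**(a)** We first show that $\epsilon^*\le(1+o(1))sv/\sigma$. Write $z=\lambda+Z$. By translation, every nondecreasing $q$ gives
$$h(r)\le\mathbb E\Big[\mathbf 1_{|z|>\sqrt\tau}\log\frac1{q(|z|-2r)}+\mathbf 1_{|z|\le\sqrt\tau}\log\frac1{1-q(|z|)}\Big].$$

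*Case $2r\ge g_0$.* Take $q(w)=\frac12\min\{1,e^{w_+^2/2-L}\}$. Since $L-w_+^2/2\le v(\lambda_0-w)$, we have $\log(1/q(w))\le\log2+v(\lambda_0-w)_+$. Also $-\log(1-q)\le2q$. The contributions to $Kh(r)$ are bounded as follows:

- Signals above $\sqrt\tau$ contribute at most $s(\log2+v(2r+1))$.
- Signals below $\sqrt\tau$ contribute at most $s$.
- Nulls above $\sqrt\tau$ contribute at most $\alpha\log2K$.
- Nulls below $\sqrt\tau$ contribute at most $K\int_0^{\sqrt\tau}2\varphi(w)e^{w^2/2-L}dw\le s\sqrt\tau$.

The total is at most $(1+o(1))2rsv$.

*Case $2r<g_0$.* Take $q=1/(2K)$ on $(\sqrt\tau-2r,\sqrt\tau]$, with $q=0$ to the left and $q=1$ to the right. Since $K\varphi(\sqrt\tau)=O(\sqrt\tau)$ and $\varphi(g_0)=K^{-\Omega(1)}$,
$$Kh(r)\le2r\big[(2K\varphi(\sqrt\tau)+2s\varphi(g_0))\log2K+1\big]=o(rsv).$$

Now run the conservative mechanism on the first $\lfloor(1-\gamma/2)\min\{1,x\}K\rfloor$ hypotheses only. The critical budget is proportional to the number of hypotheses, so theirs is at most $(1-\gamma/4)\epsilon$ for large $N$. Theorem 4 therefore applies.

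By Lemma 1(i), the non-private tests have FWER at most $\alpha+o(1)$. With probability $1-o(1)$, they reject $(1-\gamma/2-o(1))\min\{1,x\}s$ signals among these hypotheses. The mechanism loses only $O(\log^2N)=o(s)$ of them.

**(b)** Let $\xi=(\log K)^{1/4}$ and $J=\{j:v\le|z_j|\le\lambda_0+\xi\}$. With probability $1-o(1)$, fewer than $\gamma s/2$ signals lie outside $J$.

For $j\in J$, let $Y_j=(v+\lambda_0+\xi)/2-\sqrt\tau$. For the other indices let $Y_j=X_j$. Then $|Y_j-X_j|\le r$, where $2r=\lambda_0-v+\xi$.

Given $(Y_j)_j$, the set $J$ is known. Its members are signals independently, each with probability
$$\pi\le\frac{s/K}{(1-s/K)\Pr[v\le|Z|\le v+1]}=e^{-(1-o(1))v(\lambda_0-v)} .$$

Let $\mathcal A$ be the family of sets $S$ for which $S\cap J$ contains only signals and has at least $(x+\gamma/2)s$ elements. Then $\Pr[S\in\mathcal A\mid(Y_j)_j]\le\pi^{(x+\gamma/2)s}$ for every $S$. On the other hand,
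$$2\epsilon\sigma r=(1+o(1))\,x\,s\,v(\lambda_0-v).$$
Lemma 3 gives $\Pr[\hat S\in\mathcal A]=o(1)$.

When fewer than $\gamma s/2$ signals lie outside $J$, every set of at least $(x+\gamma)s$ signals belongs to $\mathcal A$. This proves (b). ∎
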